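\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\wdt}{\widetilde}
\newcommand{\wdh}{\widehat}
\newcommand{\lbar}{\overline}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\para}[1]{\vskip .4\baselineskip\noindent{\bf #1}}
\newcommand{\qed}{\strut\hfill $\Box$\medskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{The Critical Time-Scale Ratio for Computing Near-Optimal
Mean-Variance Controls of Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-time-scale formulations are used to reduce the complexity of
mean-variance control with many regimes. This paper determines how much
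separation of the time scales is needed for a class of networks. An
autonomous slow Markov chain drives $N$ nodes that switch on the time scale
$\e$, so the number of regimes is exponential in $N$. The nodes satisfy a
mixing condition, and each has a bounded effect on the squared Sharpe ratio.
We construct randomized controls that reproduce the efficient terminal
wealth with any prescribed relative accuracy, up to an exponentially small
absolute error. They are computable in polynomial time if
$\e=O(\log N/N)$. If the nodes are independent, with rates that are bounded
below and do not depend on the slow chain, then $\e=O(\sqrt{\log N/N})$
suffices. Under the randomized exponential time hypothesis, and with
time-dependent coefficients allowed, neither order can be improved: beyond
it, no polynomial-time control comes within a factor $N^{1/5}$ of the
minimal variance on all such networks.

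\bigskip
\noindent{\bf Key Words.} Mean-variance control, two-time-scale Markov
chain, near-optimal control, networked system, computational complexity,
branching particles.

\bigskip
\noindent{\bf Brief Title.} Critical Time-Scale Ratio for Mean-Variance
Controls
\end{abstract}

\section{Introduction}
This paper is concerned with the computation needed to control a switching
diffusion nearly optimally, in the mean-variance sense, when the switching
process has exponentially many states. A separation of time scales is known
to simplify such problems in the limit. Our aim is to find out how strong the
separation must be, in relation to the size of the system, for the problem
to become tractable.

The question arises in networked systems. Consider a platoon of $N$
vehicles, each with a communication link that alternates rapidly between a
good and a bad state, under slowly changing road and weather conditions. Or
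consider $N$ assets, each with its own rapidly changing regime, in an economy
that changes slowly. If the common environment has $l$ states, the system has
at least $l2^N$ regimes. Its description is short, but its Riccati equations,
one for each regime, cannot even be listed.

The mean-variance criterion is due to Markowitz \cite{Mark}. Zhou and Li
\cite{ZL} treated it in continuous time as an indefinite LQ problem, and Zhou
and Yin \cite{ZY} solved it under regime switching. Building on the theory of
singularly perturbed chains \cite{YZ}, Yang, Yin, Wang, and Zhang
\cite{YYWZ} took a generator of the form $\wdt Q/\e+\wdh Q$. They aggregated
each block of $\wdt Q$ into one state and obtained controls whose excess cost
tends to $0$ with $\e$; see also \cite{LYZ,YYWZ2}. The purpose of that work is
to reduce complexity in large networks. Its limit theorems, however, keep the
network fixed. They do not say how small $\e$ must be for a network of a given
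size, or whether another method could succeed where averaging fails.

We answer both questions when the slow chain is autonomous, the nodes
satisfy a mixing condition, and each node has a bounded effect on the squared
Sharpe ratio. The answer depends on the single number
\[
\Xi=N\e(\e+\omega).
\]
For nodes that are independent given the slow chain and whose rates are all
at least $1/\e$, the parameter $\omega\in[0,1]$ measures how much the slow
chain changes those rates. For weakly interacting nodes, or nodes with
transient states, we put $\omega=1$. We construct a control with relative
error $\delta$, up to an exponentially small absolute error. Its
computational cost is $e^{C\Xi}$ times a polynomial in $1/\delta$ and the size
of the data. The problem is therefore solvable in polynomial time when
$\Xi=O(\log N)$. Conversely, suppose that $\Xi/\log N$ is allowed to tend to
infinity, however slowly. Under the randomized exponential time hypothesis,
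no polynomial-time control then comes within a factor $N^{1/5}$ of the
minimal variance on all such networks. The networks used for the converse have
time-dependent coefficients and polynomially many slow states.

The critical time-scale ratio is thus of order $\log N/N$ when $\omega=1$,
and of order $\sqrt{\log N/N}$ when $\omega=0$. In the second case the problem
stays tractable in a range where the averaged Riccati solution is wrong by a
factor $\exp(c\sqrt N)$.

The construction has three parts. First, we show that sampled estimates of
the feedback coefficient cause an error proportional to the minimal variance
itself. This uses a change of measure familiar from mean-variance hedging; see
\cite{CK}. Second, we produce the samples with a branching system that is
calibrated by one number per aggregated state and time step. It combines the
``go with the winners'' scheme \cite{AV} with the binning of the weighted
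ensemble method \cite{HK}, and its variance calculation is of the type used in
\cite{CDG}. Third, a maximum principle for the Riccati system and its time
reversal bounds the number of particles in terms of $\Xi$. The converse rests
on the fact that the fast nodes briefly remember the path of the slow chain.
When $\Xi$ is much larger than $\log N$, this memory can be made to verify a
clique. We encode the clique by its edges, as in \cite{FHRV}.

Among earlier complexity results, Mannor and Tsitsiklis \cite{MT} proved
hardness of mean-variance optimization for Markov decision processes, where
the transitions are controlled. Closer to the present setting is the
transverse-field Ising model. It corresponds to $l=1$, symmetric two-state
nodes, and correlated assets, with $1/\e$ as the field. Crosson and Slezak
\cite{CS} gave an algorithm for its partition function at high temperature.
Vuong \cite{Vuong} recently obtained a computational phase diagram under a
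spectral condition on the couplings; see \cite{GKK} for the classical model.
The conditions in these works do not involve $N$, and the hardness comes from
the couplings. Our hard networks have no couplings among the nodes. Their
difficulty comes from the interaction of the two time scales, and we prove it
for the controls as well as for the value.

The remaining sections are organized as follows. Section \ref{sec:form}
formulates the problem. Section \ref{sec:prelim} collects the estimates for
sampled feedbacks and the maximum principle. Section \ref{sec:near} constructs
the near-optimal controls, first for recurrent nodes and then with transient
states and interactions. Section \ref{sec:hard} proves the converse, and
Section \ref{sec:rem} closes with some remarks.

\section{Formulation}\label{sec:form}
Fix rational constants $T>0$ and $\Lambda\ge1$. The letter $C$ denotes
constants depending only on these two, and the same holds for all polynomial
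bounds in Section \ref{sec:near}.

The regime is a Markov chain $\al(t)=(\zeta(t),\xi(t))$ with a given initial
state. The slow component $\zeta$ takes values in $\{1,\ldots,l\}$. The fast
component $\xi=(\xi_1,\ldots,\xi_N)$ takes values in a product
$\mathcal S=\mathcal S_1\times\cdots\times\mathcal S_N$ of finite sets. For
$0<\e\le1$, the generator is
\begin{equation}\label{gen}
Q^\e=\frac1\e\wdt Q+\wdh Q,\qquad
\wdt Q=\diag(\wdt Q^1,\ldots,\wdt Q^l),\qquad \wdh Q=\lbar Q\otimes I .
\end{equation}
Here $\lbar Q$ is an arbitrary $l\times l$ generator, so $\zeta$ is itself a
Markov chain. The blocks are
\begin{equation}\label{block}
\wdt Q^kf(\xi)=\sum_{i=1}^N\sum_{b\ne\xi_i}q^k_i(\xi,b)[f(\xi^{i,b})-f(\xi)],
\end{equation}
where $\xi^{i,b}$ is $\xi$ with its $i$th coordinate replaced by $b$.

Let $w$ be a standard multidimensional Brownian motion independent of $\al$.
The wealth, or total flow, satisfies
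\begin{equation}\label{x}
dx(t)=[r(t,\al(t))x(t)+B(t,\al(t))u(t)]dt+u'(t)\sigma(t,\al(t))dw(t),
\qquad x(0)=x_0 .
\end{equation}
We assume that $a=\sigma\sigma'$ is positive definite and put
$\rho=Ba^{-1}B'$, the squared Sharpe ratio. We write $\int_s^t\rho$ for the
integral of $\rho$ along the chain, and likewise for $r$.

A control is admissible if it is square integrable and progressively
measurable with respect to $w$, $\al$, and an independent random seed. As in
\cite{ZY}, its values are unconstrained. For a given $z$, the problem is to
attain
\[
V=\min\{E[x(T)-z]^2:\ Ex(T)=z\}.
\]
Let $x^*(T)$ be the efficient terminal wealth. We call a control
\emph{$(\delta,\eta)$-optimal} if
\begin{equation}\label{nearopt}
E|x(T)-x^*(T)|^2\le\delta V+\eta .
\end{equation}
The mean and standard deviation of $x(T)$ then differ from $z$ and $\sqrt V$
by at most $\sqrt{\delta V+\eta}$. A relative tolerance is needed because $V$
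can be exponentially small in $N$. The tolerance $\eta$ accounts for rounding
and rare failures, and it enters running times only through $\log(1/\eta)$.

For $f$ on $\mathcal S$, let $\|f\|_*=\max_{\xi,i,b}|f(\xi^{i,b})-f(\xi)|$. We
use the following conditions.

\begin{itemize}
\item[(A1)] $0\le r\le\Lambda$, $0\le\rho\le\Lambda N$, and
$\|\rho(t,k,\cdot)\|_*\le\Lambda$ for all $t$ and $k$.

\item[(A2)] The rate $q^k_i(\xi,b)=q^k_i(\xi_i,b)$ depends on $\xi$ only
through $\xi_i$, and it is at least $1$ for every $b\ne\xi_i$. In this case
we set
\[
\omega=\min\Big\{1,\ \max_{i,k,k',b'}\sum_{b\ne b'}
|q^k_i(b',b)-q^{k'}_i(b',b)|\Big\}.
\]

\item[(A3)] In each block, whenever $\xi$ and $\xi'$ differ exactly at node
$i$, we have $\chi\ge1+2\iota$, where
\begin{align*}
\chi&=q_i(\xi,\xi_i')+q_i(\xi',\xi_i)
+\sum_{b\ne\xi_i,\xi_i'}\min\{q_i(\xi,b),q_i(\xi',b)\},\\
\iota&=\sum_{j\ne i}\sum_{b\ne\xi_j}|q_j(\xi,b)-q_j(\xi',b)| .
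\end{align*}
\end{itemize}

Condition (A1) is assumed throughout. Its requirements on $\rho$ hold, for
example, if there is one asset per node, $B_i$ is a bounded function of
$(t,\zeta,\xi_i)$, and $a^{-1}$ is a function of $(t,\zeta)$ with bounded
absolute row sums. Condition (A3) is of path coupling type \cite{BD}: a
discrepancy at one node disappears faster than it spreads. It follows from
(A2), and it allows transient states and weak interactions.

We next specify the data. The coefficients $r,B,a$ are piecewise constant in
$t$. On each piece they are rational-valued functions of the regime given by
Boolean circuits, and so are the rates $q^k_i$. The sets $\mathcal S_i$, the
initial regime, and the rational data $\lbar Q,\e,x_0,z$ and break points are
listed. We call all this a \emph{network}. Its \emph{size} is a given integer
$L$ that bounds the length of the description, $1/\e$, $|x_0|$, $|z|$, and all
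rates, and satisfies
\begin{equation}\label{feas}
E\int_0^T\rho\ge 1/L .
\end{equation}
This is a quantitative form of the feasibility condition in \cite{ZY,YYWZ}.
The number of regimes may be exponential in $L$.

Algorithms are randomized, and we describe them with exact arithmetic and
exact jump times. Paths of the chain are generated by uniformization, under
which the possible jump times are uniform variables whose digits can be drawn
as needed. Bridges of $\zeta$ are generated in the same way from powers of an
$l\times l$ stochastic matrix. Every probability and path integral used below
can then be evaluated to $d$ binary digits in time polynomial in $L$ and $d$.
The resulting errors are included in $\eta$.

\section{Preliminary Results}\label{sec:prelim}
Let $E_{t,\al}$ denote expectation for the chain started from $\al$ at time
$t$. Define
\[
P(t,\al)=E_{t,\al}e^{\int_t^T(2r-\rho)},\quad
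G(t,\al)=E_{t,\al}e^{\int_t^T(r-\rho)},\quad
R(t,\al)=E_{t,\al}e^{-\int_t^T\rho},\quad H=\frac GP .
\]
Then $\dot P=(\rho-2r)P-Q^\e P$ and $\dot G=(\rho-r)G-Q^\e G$, so $P$ and $H$
are the solutions of the Riccati system of \cite{ZY,YYWZ}. A subscript $0$
denotes the value at time $0$ and the initial regime.

Let $\wdt\PP_{t,\al}$ be the law with density
$e^{\int_t^T(2r-\rho)}/P(t,\al)$. Under this law, $e^{-\int_t^Tr}$ has mean
$H(t,\al)$; denote its variance by $\Sigma(t,\al)$. Write $\wdt E$ for
expectation under the tilted law started at time $0$, and put
\[
A_t=e^{\int_0^t\rho},\qquad D_t=e^{-\int_0^tr},\qquad M_t=D_tH(t,\al(t)).
\]
Then $M$ is a bounded martingale under the tilted law. For $Y\ge0$ known at
time $t$,
\begin{equation}\label{change}
E[P(t,\al(t))Y]=P_0\wdt E[A_tD_t^2Y].
\end{equation}
Finally, with $[M]$ the quadratic variation, let
\[
p=E\int_0^T\rho PH^2dt,\qquad \theta=P_0\wdt E\int_0^TA_t\,d[M]_t,\qquad
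v(c)=P_0(x_0-cH_0)^2+c^2\theta .
\]
The first lemma restates the solution of \cite{ZY} in the form we need. The
target $c$ is $z$ minus the Lagrange multiplier.

\begin{lem}\label{lem:ZY}
Let $x^c$ be the wealth under the feedback $u=-a^{-1}B'(x-cH)$. Every
admissible control satisfies
\begin{equation}\label{square}
E[x(T)-c]^2-v(c)=E|x(T)-x^c(T)|^2
=E\int_0^TP\,\big|\sigma'[u+a^{-1}B'(x-cH)]\big|^2dt
\end{equation}
and, for each $t$,
\begin{equation}\label{lower}
E[x(T)-c]^2\ge E\big\{P(t,\al(t))[x(t)-cH(t,\al(t))]^2\big\}.
\end{equation}
Moreover, $\theta\le1$ and $p_*\le p\le1$, where
$p_*=e^{-2\Lambda T}/[L(1+\Lambda NT)]$. We have $Ex^c(T)=pc+G_0x_0$. With
$\Delta=z-Ex^z(T)$ and $c^*=z+\Delta/p$, the efficient wealth is $x^{c^*}$,
and
\begin{equation}\label{V}
\Delta^2\le v(z)\le V=v(z)+\Delta^2/p,\qquad (c^*)^2\theta\le 2V/p .
\end{equation}
\end{lem}

\para{Proof.}
Integrate $A_tM_t^2$ by parts and use \eqref{change}. This gives
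$1=P_0H_0^2+p+\theta$, and hence $v(c)=P_0x_0^2-2cG_0x_0+c^2(1-p)$. By It\^o's
formula, the drift of $Px^2-2cGx$ is
\[
P\big|\sigma'[u+a^{-1}B'(x-cH)]\big|^2-c^2\rho PH^2 .
\]
So the first and last members of \eqref{square} agree. Thus $x^c(T)$ is the
orthogonal projection of $c$ on the affine space of attainable terminal
wealths, which gives the middle member. The same computation started at time
$t$ yields \eqref{lower}.

Since $H\ge e^{-\Lambda T}$ and $P\ge R$, we have
$p\ge e^{-2\Lambda T}E\int_0^T\rho R\,dt=e^{-2\Lambda T}(1-R_0)$. The bound
$p\ge p_*$ follows from \eqref{feas} and $1-e^{-y}\ge y/(1+y)$.

We have $v(c')\le E[x^c(T)-c']^2$, with equality at $c'=c$. Comparing
derivatives gives $Ex^c(T)=c-v'(c)/2=pc+G_0x_0$. Hence $Ex^{c^*}(T)=z$, and
$x^{c^*}$ is efficient with $V=v(c^*)-(c^*-z)^2=v(z)+\Delta^2/p$. Jensen's
inequality gives $\Delta^2\le v(z)$. Finally,
$(c^*)^2\theta\le v(c^*)=V+\Delta^2/p^2\le2V/p$. \qed

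We now replace $H$ by estimates computed on a grid $t_j=jh$ of $[0,T]$. At
time $t_j$, the controller observes $\al(t_j)$ and uses fresh randomness to
produce $\wdh H_j\in[0,1]$. On $[t_j,t_{j+1})$ it applies
\begin{equation}\label{con}
u(t)=-a^{-1}B'\,[x(t)-c\wdh H(t)],\qquad \wdh H(t)=\wdh H_j\,e^{\int_{t_j}^tr}.
\end{equation}
Let $\wdh x^c$ be the resulting wealth. By \eqref{square},
\begin{equation}\label{exc}
E|\wdh x^c(T)-x^c(T)|^2=c^2\mathcal E,\qquad
\mathcal E=E\int_0^T\rho P(\wdh H-H)^2dt .
\end{equation}
The point of the next lemma is that the sampling error is multiplied by
$\theta$.

\begin{lem}\label{lem:feedback}
Suppose that $\Lambda Nh\le1$ and that, for every $j$ and $\al$, the estimate
produced from $\al(t_j)=\al$ has mean square error at most
$\kappa\Sigma(t_j,\al)+\eta$. Then
\[
\mathcal E\le 3\Lambda N\big[(T\kappa+h)\theta+Te^{2\Lambda T}\eta\big].
\]
\end{lem}

\para{Proof.}
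Put $\wdh M_j=D_{t_j}\wdh H_j$. For $t\in[t_j,t_{j+1})$ we have
$D_t\wdh H(t)=\wdh M_j$ and $A_t\le3A_{t_j}$. By \eqref{change} and the
martingale property of $M$,
\[
\mathcal E\le3\Lambda Nh\sum_jP_0\wdt E\Big\{A_{t_j}
\big((\wdh M_j-M_{t_j})^2+[M]_{t_{j+1}}-[M]_{t_j}\big)\Big\}.
\]
Since $A$ is nondecreasing, the increments of $[M]$ contribute at most
$\theta$ to the sum. The seed remains independent of the chain under the
tilted law. Also, $D_{t_j}^2\Sigma(t_j,\al(t_j))$ is the conditional
expectation of $[M]_T-[M]_{t_j}$ at time $t_j$ under that law. Therefore
\[
P_0\wdt E\{A_{t_j}(\wdh M_j-M_{t_j})^2\}
\le\kappa P_0\wdt E\{A_{t_j}([M]_T-[M]_{t_j})\}+\eta EP(t_j,\al(t_j))
\le\kappa\theta+e^{2\Lambda T}\eta .
\]
There are $T/h$ such terms. \qed

The last lemma of this section shows that one fast node changes the logarithm
of a Riccati solution by $O(\e)$, uniformly in $N$.

\begin{lem}\label{lem:max}
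Let $2\Lambda\e<\log2$. Let $\psi_t>0$ be functions on $\mathcal S$ that are
continuous in $t\in[0,t_0]$, are locally Lipschitz for $t>0$, and satisfy
\[
\dot\psi_t=\e^{-1}\mathcal L_t\psi_t-\rho_t\psi_t\quad\text{a.e.},\qquad\psi_0=1 .
\]
Suppose that each $\mathcal L_t$ has the form \eqref{block} and satisfies
{\rm(A3)}, and that $\|\rho_t\|_*\le\Lambda$. Then
$\|\log\psi_t\|_*\le2\Lambda\e$ for all $t$.
\end{lem}

\para{Proof.}
Let $\phi=\log\psi$ and $U(t)=\|\phi_t\|_*$. Then
\[
\dot\phi(\xi)=\e^{-1}\sum_{j}\sum_{b\ne\xi_j}q_j(\xi,b)
\big[e^{\phi(\xi^{j,b})-\phi(\xi)}-1\big]-\rho(\xi).
\]
For almost every $t$ with $U(t)>0$, we have
$\dot U=\dot\phi(\xi')-\dot\phi(\xi)$, where $\xi,\xi'$ differ at one node $i$
and $\phi(\xi')-\phi(\xi)=U$. We compare the two sums term by term.

If $j\ne i$, maximality gives
$\phi((\xi')^{j,b})-\phi(\xi')\le\phi(\xi^{j,b})-\phi(\xi)$. These terms
therefore contribute at most $\iota(e^U-1)$.

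If $j=i$, maximality gives $y_b=\phi(\xi^{i,b})-\phi(\xi)\in[0,U]$. The term
with index $b$ is
\[
-q_i(\xi',b)(1-e^{y_b-U})-q_i(\xi,b)(e^{y_b}-1),
\]
with only the first part present for $b=\xi_i$ and only the second for
$b=\xi_i'$. The two brackets are nonnegative and their sum is at least
$1-e^{-U}$. So these terms contribute at most $-\chi(1-e^{-U})$.

As long as $U\le\log2$, it follows that
\[
\dot U\le\Lambda-\e^{-1}(1-e^{-U})(\chi-\iota e^U)\le\Lambda-U/(2\e).
\]
Since $U(0)=0$, the function $U$ never exceeds $2\Lambda\e$. \qed

\section{Near-Optimal Controls}\label{sec:near}
\subsection{Construction of the Controls}
Take $s<t\le t'\le T$, a regime $\al$, and slow states $k,k'$, with $k$
accessible from $\al$. Start the chain from $\al$ at time $s$. Let $\nu$ be the
law of $\xi(t)$ under the probability with density proportional to
$e^{-\int_s^t\rho}I_{\{\zeta(t)=k\}}$, and let
\[
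g(\xi)=E_{t,(k,\xi)}\big[e^{-\int_t^{t'}\rho}I_{\{\zeta(t')=k'\}}\big].
\]
In this subsection we suppose that a number $\Gamma\ge1$ is given such that,
for all these choices,
\begin{equation}\label{Gamma}
\nu(g^2)\le\Gamma\,\nu(g)^2 .
\end{equation}
This condition only compares states within one block. Differences between
blocks may be exponentially large, and the algorithm will measure them.

\begin{lem}\label{lem:sample}
Given $(s,\al)$ and $\kappa,\eta\in(0,1)$, each of the following can be done
in time polynomial in $L$, $\Gamma$, $1/\kappa$, and $\log(1/\eta)$.
\begin{itemize}
\item[\rm(i)] Compute $P(s,\al)$ and $H(s,\al)$ with relative error $\kappa$,
with probability at least $1-\eta$.
\item[\rm(ii)] Generate a path whose law is within total variation distance
$\eta$ of a probability $\wdh\PP$ satisfying
$\wdh\PP\le(1+\kappa)\wdt\PP_{s,\al}$.
\end{itemize}
\end{lem}

\para{Proof.}
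Divide $[s,T]$ into $n=\lceil10\Lambda NT\rceil$ equal steps with end points
$s_0,\ldots,s_n$. Let $\Pi$ be the transition matrix of $\zeta$ over one step,
and put
\[
Z_j(k)=E_{s,\al}\big[e^{-\int_s^{s_j}\rho}I_{\{\zeta(s_j)=k\}}\big].
\]
The pairs $(j,k)$ with $Z_j(k)=0$ can be read off from $\lbar Q$ and are
ignored. Since $\zeta$ is autonomous,
\begin{equation}\label{step}
e^{-1/10}\sum_kZ_j(k)\Pi(k,k')\le Z_{j+1}(k')\le\sum_kZ_j(k)\Pi(k,k').
\end{equation}

\emph{Step 1: the branching system.} Suppose that numbers
$\wdh Z_j(k)\in[Z_j(k)/2,2Z_j(k)]$ are known for $j\le n'$, with $\wdh Z_0=1$.
We grow a tree up to generation $n'$. A particle of generation $j$ is a path
on $[s,s_j]$, and generation $0$ is the single point $\al$. A particle ending
in block $k$ makes five independent trials for each $k'$ with $\Pi(k,k')>0$. A
trial extends the path by the chain conditioned on $\zeta(s_{j+1})=k'$. The
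extension is kept with probability
\[
\frac15\,\Pi(k,k')\,e^{-\int_{s_j}^{s_{j+1}}\rho}\,
\frac{\wdh Z_j(k)}{\wdh Z_{j+1}(k')},
\]
which is at most $4e^{1/10}/5<1$ by \eqref{step}. By induction, for every path
functional $F\ge0$,
\begin{equation}\label{first}
E\sum_{\text{generation }j}F
=E_{s,\al}\big[Fe^{-\int_s^{s_j}\rho}/\wdh Z_j(\zeta(s_j))\big].
\end{equation}
Let $X_j(k)$ be the number of particles of generation $j$ in block $k$. Then
$EX_j(k)=Z_j(k)/\wdh Z_j(k)\in[1/2,2]$, and the expected size of the tree is
at most $2l(n+1)$.

\emph{Step 2: the variance.} Fix $k'$. Let $\varphi_j(k,\xi)$ be the expected
contribution to $X_{n'}(k')$ of a particle of generation $j$ ending at
$(k,\xi)$. By the computation that gave \eqref{first}, $\varphi_j(k,\cdot)$ is
a constant multiple of the function $g$ for $t=s_j$ and $t'=s_{n'}$. Let
$\nu_{j,k}$ be the corresponding law $\nu$.

The sums of $\varphi_j$ over generation $j$ form a martingale that ends at
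$X_{n'}(k')$. Its mean is
$\sum_kEX_j(k)\,\nu_{j,k}(\varphi_j)\le2$, and so $\nu_{j,k}(\varphi_j)\le4$.
Given the previous generation, the trials are independent, and the variance of
each contribution is at most its second moment. Hence, by \eqref{first} and
\eqref{Gamma},
\begin{equation}\label{second}
\Var X_{n'}(k')\le\sum_{j=1}^{n'}\sum_kEX_j(k)\,\nu_{j,k}(\varphi_j^2)
\le4\Gamma\sum_{j=1}^{n'}\sum_kEX_j(k)\,\nu_{j,k}(\varphi_j)\le8n\Gamma .
\end{equation}

\emph{Step 3: calibration.} By \eqref{second}, an average over $Cn\Gamma$
trees estimates $Z_{n'}(k')=\wdh Z_{n'}(k')EX_{n'}(k')$ within ten percent,
with probability at least $0.9$. We abandon a batch of trees when its size
exceeds ten times the bound on its expectation. This has probability at most
$0.1$. Taking the median over independent batches makes the failure
probability exponentially small in their number.

Multiply the vector of these estimates by $\Pi$. By \eqref{step}, the result
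is a valid choice of $\wdh Z_{n'+1}$. Thus all $\wdh Z_j$ are obtained in turn,
and errors do not accumulate.

By \eqref{first}, $P(s,\al)$ is the mean of the sum of
$\wdh Z_n(\zeta(T))e^{2\int_s^Tr}$ over generation $n$. By \eqref{second} and
Minkowski's inequality, the second moment of this sum is at most
$Cn\Gamma P(s,\al)^2$. The same holds for $G$, with $r$ in place of $2r$.
Medians of averages now give (i).

\emph{Step 4: sampling.} Grow a tree and abandon it if its size exceeds an
integer $n_1$. Otherwise select at most one particle of generation $n$, each
with probability
\[
\frac{\wdh Z_n(\zeta(T))\,e^{2\int_s^Tr}}{n_1e^{2\Lambda T}\sum_k\wdh Z_n(k)} .
\]
By \eqref{first}, the sub-probability law of the selected path is at most
$\pi\wdt\PP_{s,\al}$, where
\[
\pi=\frac{P(s,\al)}{n_1e^{2\Lambda T}\sum_k\wdh Z_n(k)}
\ge\frac{e^{-2\Lambda T}}{2n_1}.
\]
Only abandoned trees account for the difference. By the Cauchy--Schwarz and
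Markov inequalities, the missing mass is at most
\[
\frac1{n_1}\max_kE\big[X_n(k)I_{\{\text{size}>n_1\}}\big]
\le\frac1{n_1}\Big[\frac{2l(n+1)(4+8n\Gamma)}{n_1}\Big]^{1/2}.
\]
This is at most $\kappa\pi/2$ for a polynomially large $n_1$. Repeat until a
path is selected. Its law is at most
$\wdt\PP_{s,\al}/(1-\kappa/2)\le(1+\kappa)\wdt\PP_{s,\al}$. Except with
probability $\eta/2$, at most $Cn_1\log(2/\eta)$ attempts are needed. We allow
the same failure probability in Step 3. \qed

\begin{thm}\label{thm:general}
Under {\rm(A1)} and \eqref{Gamma}, for all $\delta,\eta\in(0,1)$ there is a
$(\delta,\eta)$-optimal control of the form \eqref{con}, with a random target
$c$ chosen at time $0$. The total time needed to compute $c$ and all the
$\wdh H_j$ is polynomial in $L$, $\Gamma$, $1/\delta$, and $\log(1/\eta)$.
\end{thm}

\para{Proof.}
If $\wdh\PP\le(1+\kappa)\wdt\PP_{t,\al}$, then the density
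$d\wdh\PP/d\wdt\PP_{t,\al}$ has variance at most $\kappa$. So
$F=e^{-\int_t^Tr}-H(t,\al)$ satisfies
\[
\wdh\PP(F)^2\le\kappa\Sigma(t,\al),\qquad \wdh\PP(F^2)\le2\Sigma(t,\al).
\]
An average of $\lceil1/\kappa\rceil$ independent samples of $e^{-\int_t^Tr}$
from $\wdh\PP$ thus has mean square error at most $3\kappa\Sigma(t,\al)$. Let
$0<\eta_1\le\kappa_1\le1$. By Lemmas \ref{lem:feedback} and \ref{lem:sample},
in time polynomial in $L$, $\Gamma$, $1/\kappa_1$, and $\log(1/\eta_1)$ we
achieve
\begin{equation}\label{E1}
\mathcal E\le\kappa_1\theta+\eta_1 .
\end{equation}

It remains to estimate $c^*=z+\Delta/p$. Given the chain and the seed, the
conditional mean $\lbar x_j$ of $\wdh x^c(t_j)$ satisfies
\[
\lbar x_{j+1}=e^{\int_{t_j}^{t_{j+1}}r}
\Big[c\wdh H_j+e^{-\int_{t_j}^{t_{j+1}}\rho}(\lbar x_j-c\wdh H_j)\Big].
\]
Its terminal value can therefore be simulated before the control is applied.
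Take $c=z$ and let $Y$ be $z$ minus the terminal value. By \eqref{square} and
\eqref{exc},
\[
|EY-\Delta|^2\le z^2\mathcal E,\qquad EY^2\le v(z)+z^2\mathcal E .
\]
Let $\wdh\Delta$ be the average of $\lceil1/\kappa_1\rceil$ copies of $Y$.
Since $z^2\theta\le v(z)\le V$, \eqref{E1} gives
$E(\wdh\Delta-\Delta)^2\le3\kappa_1V+2z^2\eta_1$.

For $x_0=0$ and $c=1$ we have $Ex^c(T)=p$ and $v(1)\le1$. The same procedure
thus gives $\wdh p$ with $E(\wdh p-p)^2\le5\kappa_1$. Project $\wdh p$ on
$[p_*,1]$ and set $\wdh c=z+\wdh\Delta/\wdh p$. Using $\Delta^2\le V$, we obtain
\[
E(\wdh c-c^*)^2\le p_*^{-4}(16\kappa_1V+4z^2\eta_1).
\]

Now run \eqref{con} with target $\wdh c$ and fresh randomness. By
\eqref{square}, $E|x^c(T)-x^{c^*}(T)|^2=p(c-c^*)^2$. Together with
\eqref{exc} and $\mathcal E\le2$, this gives
\[
E|\wdh x^{\wdh c}(T)-x^*(T)|^2\le2\mathcal E\,E\wdh c^{\,2}+2E(\wdh c-c^*)^2
\le4(c^*)^2\mathcal E+10E(\wdh c-c^*)^2 .
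\]
By \eqref{V} and \eqref{E1},
$(c^*)^2\mathcal E\le2\kappa_1V/p_*+(c^*)^2\eta_1$. Both $1/p_*$ and
$|c^*|=|z-G_0x_0|/p$ are polynomially bounded in $L$. So \eqref{nearopt} holds
when $\kappa_1$ and $\eta_1$ are $\delta$ and $\delta\eta$ divided by a suitable
polynomial in $L$. \qed

\subsection{Recurrent States}
We now bound $\Gamma$ for nodes that are independent given the slow chain.

\begin{thm}\label{thm:rec}
Assume {\rm(A1)} and {\rm(A2)}, and let $\Xi=N\e(\e+\omega)$. Then
\eqref{Gamma} holds with $\Gamma=e^{C\Xi}$. Consequently, a
$(\delta,\eta)$-optimal control can be computed in time
\[
e^{C\Xi}\cdot{\rm poly}\big(L,1/\delta,\log(1/\eta)\big).
\]
Within the same time, $P(t,\al)$ and $H(t,\al)$ at any given point can be
computed with relative error $\delta$, with probability at least $1-\eta$.
\end{thm}

\para{Proof.}
The function $g$ in \eqref{Gamma} is either identically zero or positive, and
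we may assume the latter. Since $\max g\le e^{\Lambda NT}\min g$, the claim is
immediate if $2\Lambda\e\ge\log2$. So assume that $\e_1=2\Lambda\e<\log2$.

Condition on the slow path over $[t,t']$. Lemma \ref{lem:max} applies to the
backward equation of the fast chain. Changing one node therefore multiplies
the conditional expectation of $e^{-\int_t^{t'}\rho}$ by at most $e^{\e_1}$.
This inequality is preserved by integration over slow paths. Hence
\begin{equation}\label{back}
\|\log g\|_*\le\e_1 .
\end{equation}

Next condition on the slow path over $[s,t]$. The nodes are then independent,
and $\xi(t)$ has a product law $\mu=\mu_1\otimes\cdots\otimes\mu_N$ of full
support. Let
\[
f_t(\xi)=E\big[e^{-\int_s^t\rho}\,\big|\,\zeta(\cdot),\ \xi(t)=\xi\big].
\]
The forward equations for $\mu$ and $\mu f_t$ show that
$\dot f_t=\e^{-1}\mathcal L_tf_t-\rho f_t$. Here $\mathcal L_t$ has the reversed
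rates
\[
q^*_i(b',b)=q_i^{\zeta(t)}(b,b')\,\mu_i(b)/\mu_i(b').
\]
These satisfy $q_i^*(b',b)q_i^*(b,b')\ge1$, so (A3) holds with $\chi\ge2$ and
$\iota=0$. Also $f_t\to1$ as $t\downarrow s$. Lemma \ref{lem:max} gives
$\|\log f_t\|_*\le\e_1$.

For any function $F$ and product measure $\mu$, Jensen's inequality and the
bounded differences inequality \cite{McD} state that
\[
\mu(F)\le\log\mu(e^F)\le\mu(F)+N\|F\|_*^2/8 .
\]
Apply this to $\log f_t$, $\log(f_tg)$, and $\log(f_tg^2)$. We obtain
\begin{equation}\label{conc}
\frac{\mu(f_tg^2)}{\mu(f_t)}\le e^{2\mu(\log g)+9N\e_1^2/8},\qquad
\frac{\mu(f_tg)}{\mu(f_t)}\ge e^{\mu(\log g)-N\e_1^2/8}.
\end{equation}

Finally, let $\mu'$ be the product law for another slow path. We claim that
$\mu_i$ and $\mu_i'$ are within $\omega$ in total variation. This is trivial if
$\omega=1$. Otherwise, couple the two copies of node $i$ so that they separate
at rate at most $\omega/\e$ and, when apart, meet at rate at least $2/\e$. They
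start together, which proves the claim. By \eqref{back},
$|\mu(\log g)-\mu'(\log g)|\le N\e_1\omega$.

The law $\nu$ is a mixture over slow paths of the laws $f_t\mu/\mu(f_t)$. Thus
\eqref{conc} gives
\[
\nu(g^2)\le\exp(2N\e_1^2+2N\e_1\omega)\,\nu(g)^2\le e^{8\Lambda^2\Xi}\,\nu(g)^2 .
\]
The remaining assertions follow from Theorem \ref{thm:general} and Lemma
\ref{lem:sample}. \qed

\begin{rem}\label{rem:avg}{\rm
The theorem applies well outside the range of averaging. Take $l=1$, $r=0$,
and $\rho=\sum_i(2+\xi_i)$. Let the nodes take the values $\pm1$ and flip at
rate $1/\e$, with half of them starting from each value. The limit equation of
\cite{YYWZ} gives $\lbar P_0=e^{-2NT}$. Diagonalizing a $2\times2$ matrix gives
\[
\log(P_0/\lbar P_0)=N\e T/2+O(N\e^2).
\]
When $r=0$, the efficient frontier is $V=P_0(z-x_0)^2/(1-P_0)$. At
$\e=N^{-1/2}$, the averaged frontier is therefore wrong by a factor of order
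$\exp(T\sqrt N/2)$. Yet $\Xi=1$, so the true frontier is computed in polynomial
time.}
\end{rem}

\subsection{Inclusion of Transient States and Interactions}
Under (A3), the law of the nodes need not be a product, and the reversed chain
need not mix. The backward estimate is still available.

\begin{thm}\label{thm:trans}
Under {\rm(A1)} and {\rm(A3)}, the conclusions of Theorem \ref{thm:rec} hold
with $\Xi$ replaced by $N\e$.
\end{thm}

\para{Proof.}
The case $2\Lambda\e\ge\log2$ is treated as before. Otherwise \eqref{back}
holds, because its proof used only (A3). Hence
$\max g\le e^{2\Lambda N\e}\min g$, and \eqref{Gamma} holds with
$\Gamma=e^{2\Lambda N\e}$. \qed

\section{Necessity of the Time-Scale Separation}\label{sec:hard}
We now show that the condition $\Xi=O(\log N)$ cannot be relaxed. The lower
bound should cover controls of any form, so we use a broad definition. A
family of admissible controls, one for each network of a class, is
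\emph{polynomial-time} if its closed loop can be simulated in polynomial time.
Precisely, an algorithm is given the network, a rational time $t$, and an
integer $d$, and runs in time polynomial in $L$ and $d$. Its output can be
coupled with $(\al(t),x(t))$ so that, except with probability $1/d$, the
regimes agree and the wealths differ by at most $1/d$.

The controls of Section \ref{sec:near} are polynomial-time in this sense
whenever they are computable in polynomial time. Indeed, given the chain,
$x-c\wdh H$ is multiplied by an explicit lognormal factor between grid times.

We use the following hypothesis.
\begin{itemize}
\item[(H)] There is no exponent $C_0$ such that, for every $K$, a
bounded-error randomized algorithm decides in time $O(n^{C_0})$ whether a
graph with $n$ vertices has a clique of size $K$.
\end{itemize}
The randomized exponential time hypothesis states that, for some $c>0$, 3-SAT
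with $n$ variables has no bounded-error algorithm running in time $O(2^{cn})$.
It implies (H) by the deterministic reductions of \cite{IPZ,CHKX}.

\subsection{A Network That Tests for Cliques}
Let $\mathcal G$ be a simple graph with $n$ vertices and at least one edge.
Suppose that $\omega\in[0,1]$ and
\begin{equation}\label{param}
K\ge K_0,\qquad N\ge2Kn,\qquad \e\le N^{-1/4},\qquad
N\e(\e+\omega)\ge K^{43}\log N .
\end{equation}
Here $K_0$ is a sufficiently large constant depending only on $T$. Note that
$N\e\ge K^{43}/2$, so $N$ is large as well.

\emph{The slow chain.} Its states are arranged in levels $0,1,\ldots,J$, where
$J=1+\binom K2\le K^2$. Levels $0$ and $1$ are single states, and the chain
starts at level $0$. Each further level is assigned its own pair
$\gamma<\gamma'$ from $\{1,\ldots,K\}$. Its states are the ordered pairs of
adjacent vertices of $\mathcal G$. Such a state \emph{proposes} its first vertex
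for position $\gamma$ and its second vertex for position $\gamma'$. From each
level below $J$, the chain jumps at total rate $1$ to a uniformly chosen state
of the next level.

\emph{The nodes.} Identify the vertices with distinct elements of
$\{0,1\}^{d_0}$, where $2^{d_0}\le2n$. Let $N_1$ be the largest multiple of
$2^{d_0}$ with $KN_1\le N$, so that $N_1\ge N/(2K)$. Assign $N_1$ nodes to each
position. Give each such node $i$ a label $\ell_i\in\{0,1\}^{d_0}$, using all
labels equally often within a position. If the slow state $k$ proposes a vertex
$\mathsf v$ for the position of node $i$, put
$y_i(k)=(-1)^{\ell_i\cdot\mathsf v}$. In all other cases put $y_i(k)=0$. Each
node takes the values $\pm1$, starts at $1$, and flips at rate
\[
\e^{-1}\big[2-\tfrac12\omega\,y_i(\zeta)\xi_i\big].
\]

\emph{The coefficients.} Set
\begin{gather*}
\vartheta=K^{-8},\qquad\beta=K^{-11},\qquad\beta_1=\beta+\omega/\e,\qquad
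\tau=\vartheta\e,\\
\Theta=\tfrac12\beta\beta_1\tau^2N_1,\qquad\Phi_*=K(K-1)^2\Theta .
\end{gather*}
By \eqref{param},
\begin{equation}\label{sizes}
\Theta\ge\frac{N\e(\e+\omega)}{4K^{39}}\ge K^3\log N,\qquad
\vartheta\tau\ge K^2/N,\qquad\Phi_*\le N\tau .
\end{equation}
Define the times
\[
T_1=T/3,\quad T_2=2T/3,\quad T_3=T_2+J\tau,\quad
T_4=T_3+J\tau+(\Phi_*-\Theta)/N<T .
\]
Divide $[T_2,T_3)$ into consecutive windows $W_1,\ldots,W_J$ of length $\tau$.
The slow chain is \emph{off schedule} at a time in $W_j$ if its level is not
$j$. Put
\[
\rho_i=\begin{cases}
1&\text{on }[0,T_1),\\
2+I_{\{\text{off schedule}\}}-\beta y_i(\zeta)\xi_i&\text{on }[T_2,T_3),\\
2-I_{\{\text{level }0\}}&\text{on }[T_3,T_4),\\
0&\text{otherwise}.
\end{cases}
\]
There is one asset per node, and $\sigma$ is diagonal. We take
$(B_i,a_{ii})=(1,1/\rho_i)$ if $\rho_i>0$, and $(B_i,a_{ii})=(0,1)$ otherwise.
Then $\rho=\sum_i\rho_i$. The rate $r$ equals $1$ when $t\in[T_2-\tau,T_2)$ and
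the level is not $0$, and it vanishes otherwise. Finally, $x_0=0$ and $z=1$.

This network satisfies (A1) with $\Lambda=4$. It satisfies (A2) with parameter
at most $\omega$. It is constructed in time polynomial in $N$ and the lengths
of $\e$ and $\omega$, with an exponent that does not depend on $K$.

For a slow path, define
\[
\Phi=2N(T_4-T_2)+\log E\big[e^{-\int_{T_2}^T\rho}\,\big|\,\zeta(\cdot)\big],
\]
and let $\tau_{\rm off}$ be the time it spends off schedule. Call the path
\emph{idle} if it is still at level $0$ at time $T_3$. Call it \emph{punctual} if
$\tau_{\rm off}\le\vartheta\tau$.

A punctual path visits every level, so it makes $K-1$ proposals for each
position. Let $S$ be the number of ordered pairs of proposals, equal pairs
included, that name the same vertex for the same position. If all proposals
agree at every position, then $S=K(K-1)^2$ and the proposed vertices form a
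clique. Otherwise $S\le K(K-1)^2-2$.

\begin{lem}\label{lem:Phi}
\begin{itemize}
\item[\rm(i)] An idle path has $\Phi\le\Phi_*-\Theta$, with equality if it
never jumps.
\item[\rm(ii)] A path that is neither idle nor punctual has $\Phi\le0$.
\item[\rm(iii)] A punctual path has $|\Phi+N\tau_{\rm off}-\Theta S|\le\Theta/4$.
\end{itemize}
\end{lem}

\para{Proof.}
Given the slow path, the nodes are independent. Let $\tau_0$ be the time spent
at level $0$ during $[T_3,T_4)$. Then
\[
\Phi=-N\tau_{\rm off}+N\tau_0+\sum_i\log F_i(T_3),\qquad
F_i(t)=E\big[e^{\beta\int_{T_2}^ty_i\xi_i}\,\big|\,\zeta(\cdot)\big].
\]
An idle path has $F_i(T_3)=1$ and $\tau_{\rm off}=J\tau$, which gives (i). In
case (ii), $\tau_0=0$ and $\Phi\le-N\vartheta\tau+N\beta J\tau\le0$.

For (iii), fix $i$, write $y=y_i(\zeta(t))$, and let
$m(t)=E[\xi_i(t)e^{\beta\int_{T_2}^ty\xi_i}\mid\zeta(\cdot)]/F_i(t)$. The
generator maps $\xi_i$ to $(-4\xi_i+\omega y)/\e$. Hence
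\[
\frac d{dt}\log F_i=\beta ym,\qquad \dot m=-\frac4\e m+y(\beta_1-\beta m^2).
\]
A punctual path is at level $0$ or $1$ until $T_2$. So $y=0$ until then, and
$m(T_2)=m_0:=e^{-4T_2/\e}$. Since $|m|\le1$, we have
$0\le\beta_1-\beta m^2\le\beta_1$. Thus $|m|\le m_0+\beta_1J\tau$ on $[T_2,T_3]$.
Moreover, $|\dot m-\beta_1y|\le5|m|/\e$. It follows that
\[
\Big|m(t)-\beta_1\int_{T_2}^ty\Big|\le2m_0+5\beta_1(J\tau)^2/\e .
\]
Multiplying by $\beta y$ and integrating gives
\[
\Big|\log F_i(T_3)-\tfrac12\beta\beta_1\Big(\int_{T_2}^{T_3}y\Big)^2\Big|
\le2m_0+5\beta\beta_1(J\tau)^3/\e .
\]
Let $Y_i$ be the sum of $y_i$ over the visited states. The last integral
differs from $\tau Y_i$ by at most $2\vartheta\tau$, and both are bounded by
$J\tau$. By orthogonality of the characters of $\{0,1\}^{d_0}$, we have
$\sum_iY_i^2=N_1S$. Summing over the $N\le2KN_1$ nodes, we get
\[
\Big|\sum_i\log F_i(T_3)-\Theta S\Big|
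\le2Nm_0+4K\Theta(5J^3+2J)\vartheta\le2Nm_0+28\Theta/K .
\]
Since $\e\le N^{-1/4}$, this is at most $\Theta/4$ when $K_0$ is large. \qed

Let $\lbar R=Ee^{-\int_{T_2}^T\rho}$, and let $\PP^\rho$ be the probability with
density $e^{-\int_{T_2}^T\rho}/\lbar R$. On slow paths, its density is
proportional to $e^\Phi$. Put $r_*=\tau$ if $\mathcal G$ has a clique of size
$K$, and $r_*=0$ otherwise. Let $\Omega_0$ be the event that $\zeta(T_1)$ is at
level $0$.

\begin{lem}\label{lem:tilt}
If there is a clique of size $K$, then $Ee^\Phi\ge e^{\Phi_*-\Theta/2}$. If there
is none, then $Ee^\Phi\le e^{\Phi_*-\Theta}$. In both cases,
\[
\PP^\rho\Big(\int_0^Tr\ne r_*\Big)\le C\tau,\qquad\text{and}\qquad
P(T_1,\al(T_1))\ge\lbar R/8\ \text{ on }\Omega_0 .
\]
\end{lem}

\para{Proof.}
Suppose first that there is no clique. By Lemma \ref{lem:Phi}, every path that
is not idle has $\Phi\le\Phi_*-7\Theta/4$. Hence
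$e^{-T}e^{\Phi_*-\Theta}\le Ee^\Phi\le e^{\Phi_*-\Theta}$. By \eqref{sizes}, the
path fails to be idle with $\PP^\rho$-probability at most
$e^{T-3\Theta/4}\le\tau$. Idle paths lie in $\Omega_0$ and have $\int_0^Tr=0$.

Suppose next that there is a clique. Consider the paths that propose this
clique, enter level $1$ before $T_2$, and enter each level $j\ge2$ during the
first $1/N$ units of $W_j$. They have total probability at least
$T_2e^{-T}(Nn^2)^{-J}$. They satisfy $N\tau_{\rm off}\le J$, so they are punctual
by \eqref{sizes}. Therefore
\[
Ee^\Phi\ge T_2e^{-T}(eN^3)^{-J}e^{\Phi_*-\Theta/4}\ge e^{\Phi_*-\Theta/2}.
\]
Thus the path fails to be punctual with $\PP^\rho$-probability at most
$e^{-\Theta/2}\le\tau$.

A punctual path makes its first jump before $T_2+\tau$ and its second jump
after $T_2$. Fix the later jump times and the visited states. Under the
original law, the first jump time is uniform up to the second. Moving it does
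not change any $y_i$. It does not change $\tau_{\rm off}$ while it stays in
$[0,T_2]$, and it increases $\tau_{\rm off}$ when it moves into $W_1$. So, under
$\PP^\rho$ conditioned on punctuality, the density of the first jump time is
constant on $[0,T_2]$, no larger on $W_1$, and zero afterwards. That time
exceeds $T_2-\tau$ with probability at most $2\tau/T_2$, and it exceeds $T_1$ with
probability at least $1/2$.

In both cases we have proved the bound on $\int_0^Tr$, and also that
$\PP^\rho(\Omega_0)\ge1/4$. Since $\rho=0$ on $[T_1,T_2)$, the latter means
\[
E[R(T_1,\al(T_1))I_{\Omega_0}]\ge\lbar R/4 .
\]
Given any slow path, the transition probabilities of a node over $[T_1,T_2]$
are at least $1/4$. They depend on its starting value by at most
$e^{-4T_1/\e}$. Hence $R(T_1,k,\xi)$ varies with $\xi$ by a factor of at most
$(1+4e^{-4T_1/\e})^N\le2$. As $P\ge R$, the last assertion follows. \qed

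\subsection{The Lower Bound}
Let $\e_N\in(0,1]$ and $\omega_N\in[0,1]$ be rationals computable in time
polynomial in $N$, and put $\Xi_N=N\e_N(\e_N+\omega_N)$. For $\Lambda\ge4$, let
$\mathcal C$ be the class of networks satisfying (A1) and (A2) with
$\e\le\e_N$ and $\omega\le\omega_N$.

\begin{thm}\label{thm:hard}
Suppose that $\Xi_N/\log N\to\infty$ and that {\rm(H)} holds.
\begin{itemize}
\item[\rm(i)] No polynomial-time family of controls satisfies
\begin{equation}\label{weak}
E[x(T)-z]^2\le N^{1/5}V+2^{-N^2}
\end{equation}
on all networks of $\mathcal C$ with large $N$. This is so even if the controls
need not meet the mean constraint.
\item[\rm(ii)] No bounded-error polynomial-time algorithm approximates $P_0$
within a factor $N$ on $\mathcal C$.
\end{itemize}
If $\Xi_N$ is at least a fixed positive power of $N$, then {\rm(H)} may be
replaced by ${\rm NP}\not\subseteq{\rm BPP}$.
\end{thm}

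\para{Proof.}
We first show that, under \eqref{param}, either kind of algorithm decides
whether $\mathcal G$ has a clique of size $K$.

For (ii), note that $P_0$ lies within a factor $e^{2T}$ of
$R_0=e^{-NT_1-2N(T_4-T_2)}Ee^\Phi$. By Lemma \ref{lem:tilt}, the two cases are
separated by known thresholds whose ratio is $e^{\Theta/2}\ge N^{K^3/2}$.

For (i), let $h_*=e^{-r_*}$ and consider the following comparison control, with
wealth $x^\circ$. It is $-a^{-1}B'(x-h_*)$ on $[0,T_1)$, zero on $[T_1,T_2)$, and
$-a^{-1}B'(x-1)$ afterwards. Then $x^\circ(T_1)$ is independent of the chain, and
$E[x^\circ(T_1)-h_*]^2\le e^{-NT_1}$. Since $r=0$ after $T_2$, Lemma
\ref{lem:tilt} and $\tau\ge1/N$ give
\begin{align*}
E[x^\circ(T)-1]^2
&=E\Big\{e^{-\int_{T_2}^T\rho}\big[x^\circ(T_1)e^{\int_0^Tr}-1\big]^2\Big\}\\
&\le C\lbar R\Big[e^{-NT_1}+\tau^2\,\PP^\rho\Big(\int_0^Tr\ne r_*\Big)\Big]
\le C\lbar R\tau^3 .
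\end{align*}
So $1-p=v(1)\le C\lbar R\tau^3\le1/2$, and \eqref{V} gives $V\le C\lbar R\tau^3$.
Also $2^{-N^2}\le\lbar R\tau^3$, because $\lbar R\ge e^{-4NT}$.

A control satisfying \eqref{weak} therefore has
$E[x(T)-1]^2\le CN^{1/5}\lbar R\tau^3$. By \eqref{lower} and Lemma
\ref{lem:tilt},
\[
E\big\{[x(T_1)-H(T_1,\al(T_1))]^2I_{\Omega_0}\big\}\le CN^{1/5}\tau^3 .
\]
The same bound holds for $x^\circ$. The event $\Omega_0$ has probability
$e^{-T_1}$, and $\tau\le N^{-1/4}$. The triangle inequality yields
\[
E\big\{[x(T_1)-h_*]^2\,\big|\,\Omega_0\big\}\le CN^{1/5}\tau^3\le CN^{-1/20}\tau^2 .
\]
The two possible values of $h_*$ are $1$ and $e^{-\tau}$, and they differ by at
least $\tau/2$. Simulate $(\al(T_1),x(T_1))$ with $d=N^2$ a large constant number
of times. Take the first run in which $\Omega_0$ occurs, and choose the value
nearer to the simulated wealth. By Chebyshev's inequality, this finds $h_*$ with
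probability at least $2/3$. It thus decides whether the clique exists.

It remains to meet \eqref{param} within $\mathcal C$. Take $\omega=\omega_N$ and
$\e=\min\{\e_N,1/\lceil N^{1/4}\rceil\}$. Then
\[
N\e(\e+\omega)\ge\min\{\Xi_N,\sqrt N/4\}.
\]
Fix $K\ge K_0$ and let $N=2Kn$. Since $\Xi_N/\log N\to\infty$, condition
\eqref{param} holds for all large $n$. The decision procedure runs in time
$O(n^{C_0})$ with $C_0$ independent of $K$. The finitely many $K<K_0$ are handled
by exhaustive search. This contradicts (H).

If $\Xi_N$ is at least a fixed positive power of $N$, take $N$ to be a
sufficiently large fixed power of $n$. Then \eqref{param} holds for all
$K_0\le K\le n$, and the NP-complete clique problem lies in BPP. \qed

\begin{rem}{\rm
Suppose that $\Xi_N=O(\log N)$. Theorem \ref{thm:rec}, with $\delta=1/2$ and
$\eta=2^{-N^2-1}$, gives a polynomial-time family satisfying \eqref{weak} for
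large $N$. So Theorems \ref{thm:rec} and \ref{thm:hard} are complementary. Since
(A2) implies (A3), the case $\omega_N=1$ also shows that the range in Theorem
\ref{thm:trans} is sharp. Under (A1) and (H), the critical order of $\e$ is
therefore
\[
\frac{\log N}{N}\quad\text{under (A3)},\qquad
\min\Big\{\frac{\log N}{N\omega},\ \sqrt{\frac{\log N}{N}}\Big\}
\quad\text{under (A2)}.
\]}
\end{rem}

\section{Further Remarks}\label{sec:rem}
For the networks considered here, and subject to (H), separation of the time
scales gives polynomial complexity up to $N\e(\e+\omega)=O(\log N)$ and no
further. The aggregated states of \cite{YYWZ} remain central to the algorithm,
which calibrates one number for each of them at each time step. Within a block,
averaging is replaced by sampling. This gives arbitrary accuracy at the given
$\e$. The cost is polynomial in $1/\e$, so the limit problem remains the cheaper
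tool for a small network with a very small $\e$.

The results have definite limits. The lower bound is a worst-case statement
about relative error, and it does not apply to a fixed absolute tolerance. Its
networks have time-dependent coefficients and a growing number of slow states.
We do not know the critical ratio for time-independent coefficients or for
bounded $l$. The upper bound assumes that the nodes do not influence the slow
chain and that the controls are unconstrained. Under constraints the Riccati
system is in general no longer linear, and a different construction would be
needed.

\end{document}
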